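# Scaling Analysis of Hierarchical Affinity Propagation at Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furtlehner, Sebag and Zhang computed the law of the exemplar that hierarchical affinity propagation (Hi-AP) extracts from a spherical cluster in $\mathbb R^d$, for a fixed depth $h$ and a block size $M\to\infty$. We treat all depths. For regular densities, with no symmetry, and every sufficiently large fixed $M$, the standardized exemplar converges geometrically in $h$ to a universal law. Its variance is asymptotically a power of $N=M^h$ with an anomalous exponent. For even densities and $d\ge3$, we find the probability that Hi-AP returns the very same data point as direct clustering. It tends to one exactly when $M\gg(\log N/\log\log N)^{2/(d-2)}$, so nothing is lost at a quasi-linear cost. Finally, a nonzero gradient of the density at its mean causes a bias of order $M^{-2/d}$, which no depth removes.

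## 1 Introduction

Affinity propagation (AP), due to Frey and Dueck [1], represents each cluster by one of its data points, the *exemplar*. Its cost is quadratic in the size $N$ of the dataset. Zhang, Furtlehner and Sebag [2] lowered this cost with the divide-and-conquer scheme of Guha et al. [3]: blocks of data are clustered separately, then their exemplars are clustered, and so on.

The precision of this algorithm, Hi-AP, was studied in [4] and then by Furtlehner, Sebag and Zhang [5]. Their main scaling result [5, Propositions 3.2 and 3.3] is derived for one spherical cluster, a fixed number $h$ of rounds, and blocks of size $M\to\infty$. If $d\ne2$, the exemplar has the same limit law as under AP, with a relative loss $M^{2/d-1}$ for $d\geq3$. If $d=2$, the loss doubles at each round. Since the cost is of order $N^{1+1/h}$, this leaves out the linear and quasi-linear regimes, in which $h$ must grow.

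We know of no later analysis of these regimes. Accelerated versions of AP [6, 7] and fast medoid algorithms [8] are different procedures, and the closest probabilistic results concern scalar recursions. For $d=1$ and $M=3$, Hi-AP is the remedian of Rousseeuw and Bassett [9], who found its limit law at large depth (see [10] for later work). Wehr and Woo [11] and Goldstein [12] proved central limit theorems for hierarchies built from smooth monotone averaging functions. Exemplar selection is in general neither monotone nor continuous.

We show that one round of Hi-AP, acting on standardized densities, has an attracting fixed point at finite $M$. This point of view follows the renormalization of hierarchical models by Bleher and Sinai [13]. The limit map around which we perturb comes, in the spherical case, from [5]. Our main estimate adapts the Fourier proof of the local limit theorem [14, Chapter XV].

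Section 2 fixes the model. Section 3 states the results and compares them with [5]. Section 4 constructs the fixed point, and the remaining proofs are in the appendices.

## 2 Exemplar selection in a single cluster

### 2.1 AP and Hi-AP

Representing $x_1,\dots,x_M$ by $x$ costs $\sum_i|x_i-x|^2=M|x-\bar x|^2+\text{const}$. The optimal exemplar is therefore the point nearest to the center of mass $\bar x$. As in [5], we identify AP with this optimum. Ties are broken uniformly at random.

Take $N=M^h$ independent points of law $\mu$, and let $Y_{\rm AP}$ be their exemplar. A round of Hi-AP splits the current points into blocks of size $M$, independently of their positions, and keeps the exemplar of each block. After $h$ rounds a single point $Y_h$ remains. There are $(N-1)/(M-1)$ blocks in all, so the cost is of order $NM$. Put

$$m_h=\mathbb EY_h,\qquad \sigma_h=\mathbb E|Y_h-m_h|^2,\qquad \sigma_{\rm AP}=\mathbb E|Y_{\rm AP}|^2 .$$

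When $\mu$ has a density, $f_h$ denotes the density of $Y_h$, and $g_h$ that of the *standardized* exemplar $(Y_h-m_h)/\sqrt{\sigma_h}$.

### 2.2 Hypotheses and notation

The law $\mu$ is always centered, with covariance $\Sigma$ and variance $\sigma=\operatorname{tr}\Sigma<\infty$. Write $B(c,t)$ for a ball and $B_t=B(0,t)$. We use three hypotheses.

- **(H1)**: $\mu(B_t)\sim\alpha t^d$ as $t\to0$, with $0<\alpha<\infty$.
- **(H2)**: $\mu$ has a density $f$ that is Lipschitz and positive near $0$, and $\int e^{r|x|}(f+|\nabla f|)<\infty$ for some $r>0$. Here $\nabla f$ may be a measure.
- **(H3)**: $\mu$ is invariant under $x\mapsto-x$.

Hypothesis (H2) implies (H1), with $\alpha=|B_1|f(0)$. It covers finite Gaussian mixtures and uniform laws on convex bodies, hence the three cluster shapes listed in [5].

Define

$$\|v\|_{k,r}=\sum_{|\beta|\le k}\Big(\int e^{r|x|}|\partial^\beta v|+\operatorname*{ess\,sup}_{B_r}|\partial^\beta v|\Big),\qquad \|v\|=\|v\|_{1,1},$$

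where derivatives of order $k$ may be measures outside $B_r$. These norms are complete, and lower semicontinuous under $L^1$ convergence.

Let $\gamma=\min(1,2/d)$ and $\ell=M^{-\gamma/2}$. Let $\varphi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. Let $W$ be the density of unit variance equal to $\varphi_{I/d}$ if $d\le2$, and proportional to $\exp(-\Gamma(1+\frac2d)^{d/2}|y|^d)$ if $d\ge3$.

The positive constants $C,c_0,c_1$ never depend on $M$ or $h$. The notation $o(1)$ refers to $M\to\infty$ and is **uniform in $h$**.

## 3 Information loss of Hi-AP

### 3.1 Scaling at fixed block size

Our main result holds at every depth and needs no symmetry.

**Proposition 3.1.** *For $d\ge1$ and $M\ge M_0(d)$, there are a spherical density $W_M$ and a number $\lambda_M>1$, depending only on $d$ and $M$, with the following properties.*

*(i) Under (H2), for all $M\ge M_1(f)$ and all $h\ge1$,*

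$$\|g_h-W_M\|\le C(3/4)^h,\qquad \sigma_h=A_M\,\lambda_M^{h}\,N^{-\gamma}\big(1+O((3/4)^h)\big),$$

*where $A_M=A_M(f)\in[1/C,C]$.*

*(ii) If moreover $d\neq2$, or $\Sigma$ is a multiple of $I$, then*

$$\|g_h-W\|=o(1),\qquad \sigma_h/\sigma_{\rm AP}=(1+o(1))\lambda_M^{h-1}.$$

*(iii) As $M\to\infty$, $\|W_M-W\|\to0$ and*

$$\lambda_M=\begin{cases}1+(\pi+o(1))/M,& d=1,\\ 2+o(1),& d=2,\\ 1+\big(\tfrac2d\kappa_d+o(1)\big)M^{1-d/2},& d\ge3,\end{cases}\qquad \kappa_d=\Big(\tfrac2d\,\Gamma\big(1+\tfrac2d\big)\Big)^{d/2}\frac{\Gamma(d)}{\Gamma(d/2)} .$$

**Proof.** See Section 4, and Appendices B.1 and B.2 for the expansions of $\lambda_M$. ∎

For spherical $f$ and fixed $h$, parts (ii) and (iii) give the three regimes of [5]. For fixed $M$, where the cost is linear, the variance exponent is $\gamma-\log\lambda_M/\log M$, which is smaller than $\gamma$ in every dimension. As $M\to\infty$, the ratio $\sigma_h/\sigma_{\rm AP}$ tends to one exactly when $h=o(M)$ if $d=1$, and exactly when $h=o(M^{d/2-1})$ if $d\ge3$.

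### 3.2 Exact recovery of the AP exemplar

In [5] the two algorithms are compared in distribution. For $d\geq3$ we can compare them on the same dataset.

**Proposition 3.2.** *Let $d\ge3$ and assume (H2) and (H3). Uniformly in $h\ge2$,*

$$\mathbb P(Y_h=Y_{\rm AP})=(1+o(1))\,\lambda_M^{-dh/2},\qquad \frac{\sigma_h}{\sigma_{\rm AP}}=\lambda_M^{h-1}\Big(1+\frac{1+o(1)}{M^{1-2/d}}\Big).$$

**Proof.** See Appendix B.3. ∎

Thus, if $M\to\infty$ and $hM^{1-d/2}\to t\in[0,\infty]$, the probability of agreement tends to $e^{-\kappa_dt}$. Since $h=\log N/\log M$, it tends to one if and only if

$$M\gg\Big(\frac{\log N}{\log\log N}\Big)^{2/(d-2)} .$$

In this range the relative loss is asymptotic to $M^{2/d-1}+\frac2d\kappa_d\,hM^{1-d/2}$. The first term is the one found in [5]. The second takes over when $h\gg M^{(d-2)^2/(2d)}$.

### 3.3 Asymmetric and irregular clusters

Proposition 3.1 describes the exemplar around its own mean. Without (H3), this mean need not be the center of the cluster.

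**Proposition 3.3.** *Let $d\ge1$, assume (H2), and let $f$ be $C^1$ near $0$. Uniformly in $h\ge1$,*

$$m_h=M^{-2/d}\Big(\frac{\Gamma(1+2/d)}{d\,\alpha^{2/d}}\,\frac{\nabla f(0)}{f(0)}+o(1)\Big).$$

**Proof.** See Appendix B.1. ∎

Suppose that $d\ge3$ and $\nabla f(0)\ne0$. Then $\mathbb E|Y_h|^2/\sigma_{\rm AP}$ has a limit larger than one for $h=2$, and grows like $M^{2(h-2)/d}$ for $h\ge3$. The extension to non-spherical laws announced before [5, Proposition 3.3] therefore fails for such densities.

The bias has a simple remedy. In *centered Hi-AP*, each survivor carries the sum of all the data points it represents. Each block then keeps the member nearest to the mean of all the data points represented in that block. The next result covers this variant, and also gives exact recovery for plain Hi-AP without (H2).

**Proposition 3.4.** *Let $d\ge3$, assume (H1), and let $M\to\infty$. The output equals $Y_{\rm AP}$ with probability tending to one:*

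*(a) for Hi-AP, if (H3) holds and $h=o(M^{(d-2)/(d+2)})$;*

*(b) for centered Hi-AP, whatever $h$ is.*

**Proof.** See Appendix C. ∎

## 4 Renormalization of the exemplar distribution

Let $\mathcal K(r,A)$ be the convex set of centered densities with $\|f\|_{1,r}\le A$ and $f(0)\ge1/A$. Every density satisfying (H2) lies in such a class. The members of a class are uniformly bounded below on a common ball $B_{r_0}$. Hence the linear statistic $\omega(f)=(f(0),\int xx^Tf)$ stays in a compact convex set on which $f(0)>0$ and $\Sigma$ is positive definite. Constants below are uniform over the class.

Let $\mathcal Tf$ be the density of $Y_1/\ell$, and set

$$\mathcal Gf=\begin{cases}\varphi_\Sigma,&d=1,\\ \varphi_{\Sigma+I/(2\alpha)},&d=2,\\ f(0)e^{-\alpha|y|^d},&d\ge3,\end{cases}\qquad\qquad \mathcal E=\mathcal T-\mathcal G .$$

The key estimate says that both $\mathcal E$ and its Lipschitz constant are small.

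**Proposition 4.1.** *There is $\eta=\eta(d)>0$ such that, for all $r,A,R>0$, all large $M$ and all $f,g\in\mathcal K(r,A)$,*

$$\|\mathcal Ef\|_{1,R}\le CM^{-\eta},\qquad \|\mathcal Ef-\mathcal Eg\|_{1,R}\le CM^{-\eta}\|f-g\|_{1,r}.$$

*If $\|g\|_{2,r}\le A$, then also $\|\mathcal Eg\|_{2,R}\le CM^{-\eta}$.*

**Proof.** See Appendix A. ∎

We now deduce Proposition 3.1.

**Standardization.** Let $\mathcal Rf$ and $\mathcal R_\infty f$ be the standardized versions of $\mathcal Tf$ and $\mathcal Gf$. Selection commutes with translations, dilations and orthogonal maps, so $g_h=\mathcal R^hf$ for $h\geq1$. Put $e(f)=\mathcal Rf-\mathcal R_\infty f$. We claim that, for $f,g\in\mathcal K(r,A)$ with $\|g\|_{2,r}\le A$,

$$\|e(f)\|\le CM^{-\eta},\qquad\|e(g)\|_{2,1}\le CM^{-\eta},\qquad \|e(f)-e(g)\|\le CM^{-\eta}\|f-g\|_{1,r}.\tag{4.1}$$

For $\tau=(m,s)$, let $S_\tau v(y)=s^dv(m+sy)$. Let $\tau(f)$ and $\tau_\infty(f)$ be the pairs (mean, standard deviation) of $\mathcal Tf$ and $\mathcal Gf$. They lie in a fixed compact convex subset of $\mathbb R^d\times(0,\infty)$. On this set, for $R$ large enough and $k\le2$,

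$$\|S_\tau v\|_{k,1}\le C\|v\|_{k,R},\qquad \|(S_\tau-S_{\tau'})v\|\le C|\tau-\tau'|\,\|v\|_{2,R}.$$

Call a function of $f$ *small* if its size and its Lipschitz constant are $O(M^{-\eta})$. The first two moments of $\mathcal Ef$ are small. The mean and standard deviation are smooth functions of the moments, so $\tau-\tau_\infty$ is small and $\tau$ is Lipschitz. Now write

$$e(f)=S_{\tau(f)}\mathcal Ef+(S_{\tau(f)}-S_{\tau_\infty(f)})\mathcal Gf .$$

The first term satisfies (4.1) by Proposition 4.1, because its increment is

$$S_{\tau(f)}(\mathcal Ef-\mathcal Eg)+(S_{\tau(f)}-S_{\tau(g)})\mathcal Eg .$$

For the second term, $\mathcal Gf$ depends smoothly on $\omega(f)$, and its derivatives in $y$ up to order three are bounded and decay faster than any exponential. So, as functions of $(\tau,\omega)$, $S_\tau\mathcal Gf$ is Lipschitz in $\|\cdot\|_{2,1}$ and $\partial_\tau S_\tau\mathcal Gf$ is Lipschitz in $\|\cdot\|$. The first fact gives the size bounds. The term equals the small quantity $\tau-\tau_\infty$ times an average of $\partial_\tau S_\tau\mathcal Gf$ over a segment, so the second fact gives the Lipschitz bound. This proves (4.1).

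**The limit flow.** For $d=2$ and a traceless symmetric matrix $\Lambda$, let $W^\Lambda$ be the centered Gaussian density with covariance $e^\Lambda/\operatorname{tr}e^\Lambda$. Let $\Lambda[f]$ be the traceless part of $\log(\Sigma+I/(2\alpha))$, a smooth function of $\omega(f)$. For a Gaussian, $1/(2\alpha)=\sqrt{\det\Sigma}$, and the Cayley–Hamilton theorem gives

$$\Sigma+\sqrt{\det\Sigma}\,I=(\operatorname{tr}\Sigma^{1/2})\,\Sigma^{1/2}.$$

Therefore

$$\mathcal R_\infty f=W^{\Lambda[f]},\qquad \Lambda[W^\Lambda]=\Lambda/2.\tag{4.2}$$

For $d\ne2$ we have $\mathcal R_\infty f=W$, so (4.2) holds with $\Lambda\equiv0$ and $W^0=W$.

Write $g_h=W^{\Lambda_h}+e_h$, where $\Lambda_1=\Lambda[f]$, $e_1=e(f)$, and

$$\Lambda_{h+1}=\tfrac12\Lambda_h+\big(\Lambda[W^{\Lambda_h}+e_h]-\Lambda[W^{\Lambda_h}]\big),\qquad e_{h+1}=e(g_h).\tag{4.3}$$

Choose $A'$ so that $\|W^\Lambda\|_{2,1}\le A'/2$ and $W^\Lambda(0)\ge2/A'$ whenever $|\Lambda|\le|\Lambda_1|+1$. The bracket in (4.3) is $O(\|e_h\|)$. For large $M$, induction with (4.1) gives, for all $h\geq1$,

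$$g_h\in\mathcal K(1,A'),\qquad \|e_h\|\le CM^{-\eta},\qquad |\Lambda_h|\le|\Lambda_1|+O(M^{-\eta}).\tag{4.4}$$

If $\|f\|_{2,r}\le A$, the same induction gives $\|g_h\|_{2,1}\le A'$. We then call the orbit *regular*.

**Contraction.** Compare an orbit $(g_h)$ with a regular orbit $(g'_h)$. Put $u_h=|\Lambda_h-\Lambda'_h|$ and $w_h=\|e_h-e'_h\|$. The bracket in (4.3) has Lipschitz constant $O(1)$ in $e_h$ and $O(M^{-\eta})$ in $\Lambda_h$. Together with (4.1), this gives

$$u_{h+1}\le(\tfrac12+\varepsilon)u_h+Cw_h,\qquad w_{h+1}\le\varepsilon(u_h+w_h),\qquad \varepsilon=O(M^{-\eta}).$$

For large $M$, each step multiplies $u_h+2Cw_h$ by at most $3/4$. Hence

$$\|g_h-g'_h\|\le C(3/4)^h.\tag{4.5}$$

Apply this to the regular orbits of $W$ and $\mathcal RW$. It shows that $\mathcal R^hW$ converges to a spherical density $W_M$. We have $\|W_M-W\|=O(M^{-\eta})$ by (4.4), and $\|W_M\|_{2,1}\le C$ by lower semicontinuity. By (4.1), $\mathcal RW_M=W_M$. Taking $g'_h=W_M$ in (4.5) proves the first assertion of (i).

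**Variances.** Let $V(g)$ be the variance of $\mathcal Tg$. By Proposition 4.1, $V$ is Lipschitz and bounded away from $0$ and $\infty$ on each class, uniformly in $M$. Set $\lambda_M=V(W_M)$. Since $\sigma_{k+1}=M^{-\gamma}V(g_k)\sigma_k$,

$$\sigma_h=N^{-\gamma}\,V(f)\,\lambda_M^{h-1}\prod_{k=1}^{h-1}\frac{V(g_k)}{V(W_M)} .$$

The factors of the product are $1+O((3/4)^k)$, which completes (i).

In case (ii), $\Lambda_1=0$. Then (4.4) gives $\|g_k-W\|=O(M^{-\eta})$, and

$$\sum_{k\geq1}\|g_k-W_M\|\le C\sum_{k\geq1}\min\big(M^{-\eta},(3/4)^k\big)=o(1).$$

So the product is $1+o(1)$. By Proposition 4.1, used with block sizes $M$ and $N$, both $V(f)$ and $N^\gamma\sigma_{\rm AP}$ tend to the variance of $\mathcal Gf$. This proves (ii). Finally, $\lambda_M$ tends to the variance of $\mathcal GW$, which is $2$ when $d=2$. ∎

## 5 Discussion and perspectives

Three effects limit the precision of Hi-AP when $d\geq3$. The last round contributes the relative loss $M^{2/d-1}$ of [5]. Each earlier round may discard the best point, with a probability of about $\kappa_dM^{1-d/2}$ near the fixed point. For an asymmetric cluster, the first round also shifts the center on which all later rounds concentrate.

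Several questions remain. The thresholds $M_0$ and $M_1$ are not explicit, and small blocks are not covered. The sharp asymptotics use (H2), which is stronger than the finiteness of $\sigma$ and $\alpha$ assumed in [5, Proposition 3.2]. Under those weaker conditions we prove only Proposition 3.4. Lastly, like the scaling result they extend, our results concern one cluster. With several clusters the weights become random, and the contraction argument would have to follow them too.

## A Proof of Proposition 4.1

Put $n=M-1$ and $L=\log^2M$. The notation $\tilde O$ hides powers of $L$, and *negligible* means smaller than every power of $1/M$.

We may assume that $f$ and $g$ are smooth. Indeed, convolution with a narrow even mollifier replaces $(r,A)$ by $(r/2,2A)$. As the mollifier shrinks, $\mathcal Ef$ and $\mathcal Eg$ converge in $L^1$, and the bounds pass to the limit by lower semicontinuity.

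For $g\neq f$, let $v=(g-f)/\|g-f\|_{1,r}$ and $f_t=f+tv$, where $0\le t\le\|g-f\|_{1,r}$. Then $f_t\in\mathcal K(r,A)$, $\int v=0$ and $\int xv=0$. We drop the index $t$.

Call $D=\partial_t^j\partial^\beta$ *admissible* if $j\le1$ and $|\beta|\le1$. For the last assertion of the proposition, we instead assume $\|f\|_{2,r}\le A$ and allow $j=0$, $|\beta|\le2$. In both cases it suffices to show that $\|D\mathcal Ef\|_{0,R}\le CM^{-\eta}$.

**An exact formula.** Let $\bar X$ be the center of mass of a block and $U=Y_1-\bar X$. We have $(\bar X,U)=(c,u)$ when one point is at $c+u$ and the other $n$ avoid $B=B(c,|u|)$ and sum to $s=nc-u$. So $(\bar X,U)$ has density

$$M^{d+1}f(c+u)K(c,u),\qquad K(c,u)=(f1_{B^c})^{*n}(s).$$

Consequently $\mathcal Tf(y)=f(\ell y)Q(y)$, where

$$Q(y)=M^{d+1}\ell^d\int K(\ell y-u,u)\,du .\tag{A.1}$$

Set $c=M^{-1/2}a$, $u=M^{-1/d}b$, $k(a,b)=M^{d/2}K(c,u)$ and $\epsilon=M^{-|1/2-1/d|}$. Then

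$$Q(y)=\int k(y-\epsilon b,b)\,db\quad(d=1),\qquad Q(y)=\int k(a,y-\epsilon a)\,da\quad(d\ge2).\tag{A.2}$$

Let $\Omega=\{|a|\le L,\ |b|\le L\}$.

**Tails.** Here $D$ acts on $(t,c)$, with $u$ fixed. We have

$$K(c,u)=\big(f(c+\cdot)1_{|\cdot|\ge|u|}\big)^{*n}(-u).$$

So $DK$ is a sum of at most $M^2$ convolutions, in each of which at most two factors are differentiated. Those factors have bounded $L^1$ norm with weight $e^{r|x|}$. We bound $d$ other factors using $\|F^{*d}\|_\infty\le\prod_i\|\partial_iF\|_{L^1}$, with $F(x)=e^{\theta\cdot x}f(x)$. For $|\theta|\le r/2$, this gives

$$|DK|\le CM^2e^{-\theta\cdot s}\Big(\int_{B^c}e^{\theta\cdot x}f\Big)^{n-d-2}.$$

Since $f$ is centered, $\int e^{\theta\cdot x}f\le1+C|\theta|^2$. Take first $\theta=0$, and then $\theta$ of length $p/\sqrt M$ in the direction of $s$. For every fixed $p$ and large $M$,

$$|DK|\le CM^2\mu(B^c)^{M/2},\qquad |DK|\le C_pM^2e^{-p|s|/\sqrt M}.\tag{A.3}$$

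If $|u|\le2|c|$, then $|s|/\sqrt M\ge(|c|+|u|)/(6\ell)$. If $|u|>2|c|$, then $B\supset B_{|u|/2}$. In that case positivity near $0$ and the exponential moment give

$$\mu(B^c)^{M/2}\le e^{-c_0M\min(|u|^d,|u|)}\le C_pe^{-p|u|/\ell}.$$

Hence, everywhere and for every fixed $p$,

$$|DK|\le C_pM^2e^{-p(|c|+|u|)/\ell}.\tag{A.4}$$

Outside $\Omega$, one of three cases occurs.

- $|a|\le L<|b|$. Then $\mu(B)\ge c_0L/M$.
- $|a|>L$ and $|u|\le M|c|/4$. Then $|s|\ge L\sqrt M/2$.
- $|a|>L$ and $|u|>M|c|/4$. Then $B\supset B_{r_0}$.

In each case (A.3) gives $|DK|\le CM^2e^{-c_0L}$. Taking the geometric mean with (A.4),

$$|DK|\le CM^2e^{-c_1L}e^{-|c|-|u|}\qquad\text{outside }\Omega.\tag{A.5}$$

**The central region.** Now let $|a|,|b|\le3L$. Let $D$ act on $(t,a)$ if $d=1$, and on $(t,b)$ if $d\ge2$. We show that

$$D(k-k_\infty)=\tilde O(\ell),\qquad k_\infty(a,b)=\varphi_\Sigma(a)e^{-\alpha|b|^d}.\tag{A.6}$$

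Let $\psi$ be the Fourier transform of $f1_{B^c}$, and $\Phi(x)=f(x)e^{i\xi\cdot x}$. Then

$$k(a,b)=\int\psi\Big(\frac\zeta{\sqrt M}\Big)^ne^{-i\zeta\cdot s/\sqrt M}\frac{d\zeta}{(2\pi)^d},\qquad \psi(\xi)=\hat f(\xi)-\frac{|b|^d}M\int_{B_1}\Phi(c+|u|z)\,dz.\tag{A.7}$$

The points $c+|u|z$ lie in $B_{6L\ell}\subset B_r$, and each derivative in $a$ or $b$ that falls on $\Phi$ brings a factor at most $\ell$. Thus

$$D\Big[|b|^d\int_{B_1}\big(\Phi(c+|u|z)-\Phi(0)\big)dz\Big]=\tilde O(\ell)(1+|\xi|)^2.$$

For $d\geq2$, the factor $|b|^d$ absorbs the singularity of the second derivatives of $|b|$. Also,

$$M\big(\hat f(\zeta/\sqrt M)-1\big)=-\tfrac12\zeta^T\Sigma\zeta+O(|\zeta|^3/\sqrt M),$$

and this expansion may be differentiated in $t$ because $\int v=0$ and $\int xv=0$. Finally, $s/\sqrt M=a-(c+u)/\sqrt M$.

For $|\zeta|\le L$, the integrand in (A.7) is therefore

$$\exp\big(-\tfrac12\zeta^T\Sigma\zeta-\alpha|b|^d-i\zeta\cdot a+z_M\big),$$

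where $z_M$ and its admissible derivatives are $\tilde O(\ell)$.

For $|\zeta|>L$, note that $f1_{B^c}$ has uniformly bounded variation and is bounded below on a fixed ball disjoint from $B$. Hence

$$|\psi(\xi)|/\psi(0)\le\min\big\{1-c_0\min(|\xi|^2,1),\ C/|\xi|\big\}.\tag{A.8}$$

With $\xi=\zeta/\sqrt M$, admissible derivatives of the integrand are at most $M^C(1+|\xi|)^4|\psi(\xi)|^{n-2}$. Use $d+5$ factors of $\psi$ for integrability, and the first bound in (A.8) for the others. The range $|\zeta|>L$ then contributes at most $M^Ce^{-c_1L^2}$. The corresponding Gaussian tail is negligible too, and (A.6) follows.

**Conclusion.** Let $Q_\infty=\mathcal Gf/f(0)$. This is the value of (A.2) when $k$ is replaced by $k_\infty$ and, if $d\ne2$, $\epsilon$ is replaced by $0$.

Take a smooth cutoff $\chi(a,b)$ with bounded derivatives, equal to $1$ on $\Omega$ and supported in $2\Omega$. The contribution of $(1-\chi)k$ to $DQ$ is negligible, by (A.1) and (A.5). For $\chi k$ we use (A.2). By (A.6), replacing $\chi k$ with $k_\infty$ costs $\tilde O(\ell)$.

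For $d\ne2$, replacing $\epsilon$ with $0$ costs $O(\epsilon)$. This is because $Dk_\infty$ is Lipschitz in the argument containing $y$, with a constant that decays exponentially in the other argument. So $|D(Q-Q_\infty)|\le CM^{-1/(6d)}$.

On the other hand, (A.1) and (A.4) give $|D(Q-Q_\infty)(y)|\le C_pM^{d+3}e^{-p|y|}$ for every $p$. Take a weighted geometric mean of the two bounds, giving the second a small weight that depends only on $d$, and then choose $p$ large. We obtain

$$|D(Q-Q_\infty)(y)|\le CM^{-\eta}e^{-(R+2)|y|}$$

with $0<\eta=\eta(d)\le 1/(6d)$. It remains to write

$$\mathcal Ef(y)=f(\ell y)(Q-Q_\infty)(y)+\big(f(\ell y)-f(0)\big)Q_\infty(y).$$

For $|y|<r/\ell$, the function $f(\ell y)-f(0)$ and its admissible derivatives are $O(\ell(1+|y|))$. The region $|y|\ge r/\ell$ enters only the integral part of the norm, where it contributes $O(\ell^{-d}e^{-r/\ell})$. Thus $\|D\mathcal Ef\|_{0,R}\le CM^{-\eta}$. ∎

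## B Finite size corrections

We keep the notation of Appendix A. Its estimates on $K$ and $k$ themselves, without derivatives, hold for every $f\in\mathcal K(r,A)$.

### B.1 The bias, and dimension one

The pair $(\sqrt M\bar X,M^{1/d}U)$ has density $J(a,b)=f(c+u)k(a,b)$. By (A.5), the complement of $\Omega$ contributes negligibly to its moments.

Changing $b$ into $-b$ leaves $\psi$ unchanged and shifts $s$ by $2u$. On $\Omega$, (A.7) thus gives $k(a,b)-k(a,-b)=\tilde O(|u|/\sqrt M)$. With (A.6),

$$J(a,b)-J(a,-b)=\big(f(c+u)-f(c-u)\big)k_\infty(a,b)+\tilde O(\ell M^{-1/d}).$$

Integrate against $u/2$, and then against $c\cdot u/2$. Since $\mathbb E\bar X=0$, we get, uniformly over the class,

$$\mathbb EY_1=\mathbb EU=O(M^{-2/d}),\qquad \mathbb E[\bar X\cdot U]=O(M^{-1/2-2/d}).\tag{B.1}$$

If $f$ is $C^1$ near $0$, then $f(c+u)-f(c-u)=2u\cdot\nabla f(0)+o(|u|)$ on $\Omega$. Hence

$$M^{2/d}m_1\to\Big(\int bb^Te^{-\alpha|b|^d}db\Big)\nabla f(0)=\frac{\Gamma(1+2/d)}{d\,\alpha^{2/d}}\frac{\nabla f(0)}{f(0)} .$$

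Applied to $g_k$, (B.1) gives $|m_{k+1}-m_k|\le C\sqrt{\sigma_k}\,M^{-2/d}$. Since $\sum_{k\ge1}\sqrt{\sigma_k}=O(\ell)$, Proposition 3.3 follows.

For $d=1$, (A.6) gives $\mathbb EU^2=(2\alpha^{-2}+o(1))M^{-2}$. By (B.1), $M\sigma_1=\sigma+(2\alpha^{-2}+o(1))/M$. For $f=W_M$ we have $\sigma=1$ and $\alpha^2\to2/\pi$. This proves $\lambda_M=1+(\pi+o(1))/M$. ∎

### B.2 One round in dimension $d\ge3$

Let $q_f(x)$ be the probability that $x$ is selected from a block made of $x$ and $n$ samples of $f$. It is continuous, since ties have probability zero, and $\mathcal Tf(y)=f(\ell y)q_f(\ell y)$.

**Poisson approximation.** Consider such a block with $|x|\le L\ell$, or a block of $M$ samples. Let $m\in\{n,M\}$ be the number of samples, $a=\sqrt M\bar X$, and $\Xi$ the set of samples in $B=B_{3L\ell}$. By Chernoff bounds, $|a|\le L$ and $\#\Xi\le L^{d+1}$ outside an event of negligible probability. Let $\Pi$ be a Poisson process on $\mathbb R^d$ of intensity $Mf(0)$.

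At a configuration $\{x_1,\dots,x_j\}$ with $j\le L^{d+1}$, the density of $\Xi$ with respect to the law of $\Pi\cap B$ is

$$\frac{m!}{(m-j)!}\,(1-\mu(B))^{m-j}\,e^{Mf(0)|B|}\prod_{i}\frac{f(x_i)}{Mf(0)}=1+\tilde O(\ell).$$

Given $\Xi$, the other $m-j$ samples are independent with characteristic function $\psi/\psi(0)$, taken at $c=0$, $|b|=3L$. The expansion of $\psi$ in Appendix A gives

$$(m-j)\log\frac{\psi(\zeta/\sqrt M)}{\psi(0)}=-\tfrac12\zeta^T\Sigma\zeta+\tilde O(\ell),\qquad|\zeta|\le L.$$

The points of $\Xi$ and $x$ shift $a$ by $\tilde O(\ell/\sqrt M)$. By (A.8) and Fourier inversion, the conditional density of $a$ is $\varphi_\Sigma(a)+\tilde O(\ell)$. On these configurations, therefore,

$$\operatorname{law}(\Xi,a)=\big(\varphi_\Sigma(a)+\tilde O(\ell)\big)\ \operatorname{law}(\Pi\cap B)\otimes da .\tag{B.2}$$

**Survival probability.** Put $c=a/\sqrt M$. The point $x$ loses when a sample falls in $B(c,|x-c|)$, and this ball lies in $B$ if $|a|\leq L$. Up to a negligible term,

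$$1-q_f(x)=\int_{|a|\le L}\big(1-e^{-\alpha M|x-c|^d}\big)\big(\varphi_\Sigma(a)+\tilde O(\ell)\big)\,da .$$

It follows that, for $|x|\le L\ell$,

$$1-q_f(x)\le CM|x|^d+CM^{1-d/2},\qquad 1-q_f(0)=\Big(\alpha\int|a|^d\varphi_\Sigma(a)\,da+o(1)\Big)M^{1-d/2}.\tag{B.3}$$

The fixed point equation reads $\mathcal TW_M(y)=\lambda_M^{-d/2}W_M(y/\sqrt{\lambda_M})$. At $y=0$ it gives

$$\vartheta:=q_{W_M}(0)=\lambda_M^{-d/2}.$$

For $W_M$ we have $\Sigma=I/d$ and $\alpha\to\Gamma(1+2/d)^{d/2}$. Also $\int|a|^d\varphi_{I/d}=(2/d)^{d/2}\Gamma(d)/\Gamma(d/2)$. Thus $\vartheta=1-(\kappa_d+o(1))M^{1-d/2}$, which completes Proposition 3.1.

**Comparison with the point nearest to the origin.** Let $Z$ be that point in a block of $M$ samples. Outside an event of negligible probability, $|Z|\le L\ell$ and $|Y_1|\le|Z|+2|\bar X|\le3L\ell$. The nonnegative quantity $|Y_1|^2-|Z|^2$ is then a function of $(\Xi,a)$.

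Let $\Pi(c)$ be the point of $\Pi$ nearest to $c$. By stationarity, $\Pi(c)-c$ has the law of $\Pi(0)$, which is centered. So $\mathbb E(|\Pi(c)|^2-|\Pi(0)|^2)=|c|^2$. In both models the exceptional events contribute negligibly, by the Cauchy–Schwarz inequality. Hence (B.2) gives

$$\mathbb E|Y_1|^2=\mathbb E|Z|^2+\frac{\sigma+o(1)}M .\tag{B.4}$$

Next, let $|x|\le CL\ell$. If $x$ loses to a point of norm at least $|x|$, that norm is at most $|x|+2|\bar X|$. The shell of width $2L/\sqrt M$ around $B_{|x|}$ has mass $\tilde O(\ell^{d-1}M^{-1/2})$. A union bound gives

$$\mathbb P(x\text{ loses, and no competitor lies in }B_{|x|})=\tilde O(M^{1/d-1/2}).\tag{B.5}$$

Integrating against $Mf(x)\,dx$ over $B_{L\ell}$, we get $\mathbb P(Y_1\ne Z)\le M^{-1/7}$ for large $M$.

### B.3 Proof of Proposition 3.2

By (H3), $m_k=0$ for all $k$. With $q_k=q_{f_k}$, we have $f_{k+1}=Mf_kq_k$. Put

$$\nu=N\vartheta^{h-1},\qquad\rho=L\nu^{-1/d},\qquad\delta=M^{-1}+M^{1-d/2},$$

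and note that $\tilde O(\delta)=o(M^{2/d-1})$.

Let $|x|\le\rho$ and $0\leq k\le h-2$. By Proposition 3.1, $\sigma_k$ is of order $(M\vartheta)^{-2k/d}$, so $|x|/\sqrt{\sigma_k}\le CL\ell^22^{k-h}$. Since $q_k(x)=q_{g_k}(x/\sqrt{\sigma_k})$, (B.3) gives

$$|q_k(x)-\vartheta|=\tilde O(\delta).$$

By Proposition 4.1, $q_g(\ell y)=\mathcal Tg(y)/g(\ell y)$ is Lipschitz in $(g,y)$ for $|y|<1$. So we also have

$$|q_k(x)-\vartheta|\le C2^{k-h}+C(3/4)^k .$$

Use the first bound when $k$ is within $L$ of $0$ or $h$, and the second otherwise. Then $\sum_{k\le h-2}|q_k(x)-\vartheta|=\tilde O(\delta)$. Hence, for $|x|\le\rho$,

$$\prod_{k=0}^{h-2}q_k(x)=\vartheta^{h-1}(1+\tilde O(\delta)),\qquad Mf_{h-1}(x)=\nu f(x)(1+\tilde O(\delta)).\tag{B.6}$$

**The variance.** Let $Z'$ be the point nearest to $0$ in the last block, and $Z_N$ the point nearest to $0$ in the whole dataset. Set

$$\Psi(\nu)=\int_0^{r_0}2t\,e^{-\nu\mu(B_t)}dt .$$

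Since $\mu(B_t)=\alpha t^d(1+O(t))$, rescaling $t$ by $\nu^{-1/d}$ gives, as $\nu\to\infty$,

$$\Psi(\nu)\sim\Gamma(1+\tfrac2d)(\alpha\nu)^{-2/d},\qquad \frac{\nu\Psi'(\nu)}{\Psi(\nu)}=-\frac2d+O(\nu^{-1/d}).$$

We have $\log(N/\nu)=O(h\delta)$ and $h\nu^{-1/d}=O(1)$. Therefore $\Psi(\nu)/\Psi(N)=\lambda_M^{h-1}(1+O(\delta))$.

Now $\mathbb E|Z'|^2=\int_0^\infty2t\,\mathbb P(|Y_{h-1}|>t)^Mdt$. The range $t>\rho$ contributes at most $e^{-c_0L^d}\sigma_{h-1}$, which is negligible relative to $\nu^{-2/d}$. On $t\le\rho$ we use (B.6), and obtain $\mathbb E|Z'|^2=\Psi(\nu)(1+\tilde O(\delta))$. The same computation for $N$ samples of $f$, with $\log^2N$ in place of $L$, gives $\mathbb E|Z_N|^2=\Psi(N)(1+\tilde O(\delta))$.

Apply (B.4) to $g_{h-1}=W+o(1)$, for which $\sigma=1$ and $\mathbb E|Z|^2\sim M^{-2/d}$. Apply it also to $f$, with block size $N\ge M^2$. This gives

$$\sigma_h=\mathbb E|Z'|^2\big(1+(1+o(1))M^{2/d-1}\big),\qquad\sigma_{\rm AP}=\mathbb E|Z_N|^2\big(1+o(M^{2/d-1})\big).$$

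Dividing proves the formula for $\sigma_h/\sigma_{\rm AP}$.

**The probability of agreement.** Place the first data point at $x$. Its competitors in round $k+1$ descend from $nM^k$ data points, and these sets are disjoint for different $k$. Let $E_k$ be the event that none of these data points lies in $B_{|x|}$. Let $F_k$ be the event that $x$ would beat these competitors. Then

$$\mathbb P(Y_h=Z_N)=N\int f(x)\prod_{k=0}^{h-1}\mathbb P(E_k\cap F_k)\,dx .\tag{B.7}$$

We also have

$$N\int_{B_t}f(x)\,\mathbb P(E_{h-1})\,dx=N\int_0^{\mu(B_t)}(1-p)^{N-N/M}dp .\tag{B.8}$$

This is $1+o(1)$ both for $t=LN^{-1/d}$ and for $t=\infty$. We split (B.7) into three regions.

- For $|x|\le LN^{-1/d}$, we have $\sum_{k\le h-2}\mathbb P(E_k^c)=\tilde O(1/M)$. By (B.6), the product over $k\le h-2$ is $(1+o(1))\vartheta^{h-1}$. By (B.5) applied to $g_{h-1}$, the last factor is $\mathbb P(E_{h-1})-\tilde O(M^{1/d-1/2})$. The region has mass $\tilde O(1)$ for $N\mu$, so by (B.8) it contributes $(1+o(1))\vartheta^{h-1}$.
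- The region $LN^{-1/d}<|x|\le\rho$ contributes $o(\vartheta^{h})$, by (B.6) and (B.8).
- The region $|x|>\rho$ contributes at most $\mathbb P(|Z_N|>\rho)\le\exp(-c_0L^d\vartheta^{1-h})=o(\vartheta^h)$.

Finally, the last estimate of B.2, with block size $N$, gives $\mathbb P(Y_{\rm AP}\ne Z_N)\le M^{-h/7}=o(\vartheta^h)$. Since $\vartheta\to1$, we conclude that $\mathbb P(Y_h=Y_{\rm AP})=(1+o(1))\vartheta^h$. ∎

## C Proof of Proposition 3.4

Put $s_k=M^{-k/d}$ and $\delta=M^{-(d-2)/(d+2)}$. By (H1), $\mu(B_t)\le Ct^d$ for all $t$. We use repeatedly that if $x'$ is at least as close to $c$ as $x$ is, then $|x'|\le|x|+2|c|$.

**(a)** Let $q_j(x)$ be the probability that $x$ beats $n$ independent copies of $Y_j$. The law of $Y_k$ is $\mu_k=M^k\big(\prod_{j<k}q_j\big)\mu$, and it is centered by (H3). We show by induction that $\sigma_k\le As_k^2$ for $k\le h$, with a constant $A$ chosen below. The other constants do not depend on $A$.

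Assume the bound up to some $k<h$, and let $j\le k$. Let $S$ be the sum of the competitors of $x$, and $t=s_jM^{-2/(d+2)}$. By Chebyshev's inequality, $\mathbb P(|S|>Mt)\le A\delta$. If $|S|\leq Mt$, then $x$ can lose only to a point of norm at most $3|x|+2t$. Since $\mu_j\le M^j\mu$,

$$1-q_j(x)\le(A+C)\delta+CM^{j+1}|x|^d.\tag{C.1}$$

As $h\delta\to0$, we get $\prod_{j<k}q_j(x)\ge\frac12$ for $|x|\le c_0s_k$, with $c_0$ small. So $\mu_k(B_t)\ge\frac\alpha4(t/s_k)^d$ for all $t\le c_0s_k$. The smallest squared norm among $M$ copies of $Y_k$ therefore has mean at most $C_1s_{k+1}^2+e^{-c_1M}\sigma_k$. It follows that

$$\sigma_{k+1}\le2C_1s_{k+1}^2+(2e^{-c_1M}+8/M)\,\sigma_k\le\big(2C_1+o(1)A\big)s_{k+1}^2 .$$

The choice $A=\max(\sigma,3C_1)$ closes the induction.

Fix $T>0$. By (C.1), the expected number of data points of $B_{Ts_h}$ eliminated before the last round is $O(T^d(h\delta+T^d/M))=o(1)$. By (H1), the two smallest norms in the dataset, divided by $s_h$, converge jointly in law to finite and almost surely distinct limits. So the point $Z_N$ nearest to the origin reaches the last block with probability tending to one.

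The centers of mass of the last block and of the whole dataset have second moments $\sigma_{h-1}/M$ and $\sigma/N$. Both are $o(s_h^2)$, since $d\ge3$. Both algorithms therefore select $Z_N$ with probability tending to one.

**(b)** In round $k$, the reference point is the mean of $m=M^k$ data points, and all the competitors are among them. The proof of (C.1) for $j=0$, with $m$ in place of $M$, uses no symmetry. It shows that a data point $x$ is eliminated in this round with probability at most

$$Cm^{-(d-2)/(d+2)}+Cm|x|^d .$$

For $|x|\le Ts_h$, the sum over $1\le k<h$ is $O(\delta+T^d/M)$, whatever $h$ is. The last round uses the mean of the whole dataset, and we conclude as in (a). ∎
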